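# The maximum number of robust Nash equilibria in games with Euclidean uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura, Hayashi and Fukushima reformulated the robust Nash equilibrium problem as a semidefinite complementarity problem (SDCP) for quadratic games in which both the cost matrices and the opponents' strategies lie in Euclidean balls. We study how many solutions such a reformulation must have. Fix the number $N$ of players, give each player $m\ge3$ pure strategies, and let the strategy balls have positive radii. We show that almost every game has $O(m^{2N(N-1)})$ robust Nash equilibria with given supports, and hence $O(m^{2N(N-1)}2^{Nm})$ in total. Each of the two factors is sharp on its own. For any such radii, an open set of games has at least $2^{N(m-3)}$ equilibria, even when the nominal costs have no quadratic term. If the matrix balls also have positive radii, then for suitable quadratic terms an open set of games has $\Omega(m^{2N(N-1)})$ completely mixed equilibria. In particular, for generic $m\times m$ bimatrix games, an arbitrarily small strategy uncertainty raises the exponential growth rate of the maximum number of equilibria from at most $2.6$ to exactly $4$.

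**Keywords.** non-cooperative games, robust Nash equilibrium, number of equilibria, semidefinite complementarity problems

## 1 Introduction

A *robust Nash equilibrium* is a strategy profile at which every player minimizes his or her worst cost over given uncertainty sets. The concept is due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [6]. When either the cost matrices or the opponents' strategies lie in Euclidean balls, the equilibria solve a second-order cone complementarity problem [6, 12]. Nishimura, Hayashi and Fukushima [13] treated the two kinds of uncertainty together. They proved that an equilibrium exists, reduced the problem to a nonlinear SDCP, and asked for a linear SDCP, to which efficient algorithms might apply.

The number of equilibria limits how simple an exact reformulation can be. Without uncertainty, this number has been studied in detail. A nondegenerate $m\times m$ bimatrix game has at most one equilibrium for each pair of supports. Keiding [7] showed that it has $O(2.6^m)$ equilibria in total, and von Stengel [15] constructed games with $\Omega((1+\sqrt2)^m/\sqrt m)$ equilibria. McKelvey and McLennan [9] determined the maximum number of regular completely mixed equilibria of normal-form games. For robust games, sufficient conditions for uniqueness are given in [12], and Crespi, Radi and Rocca [4] showed that uncertainty can create additional equilibria. To our knowledge, the maximum number of equilibria in the model of [13] has not been studied.

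In this paper, we determine the exponential growth rate of this number for generic games with positive strategy radii. When the matrix radii are also positive and the quadratic terms are free, we determine the maximum number of completely mixed equilibria up to a factor depending only on $N$. For two players it is $\Theta(m^4)$. We show that it is $O(m)$ if only the cost matrices are uncertain, and $O(m^2)$ if only the strategies are uncertain. This separates the model of [13] from its two predecessors.

Several of our tools come from elsewhere. The upper bound combines a hidden convexity argument of the type in [3] with a Bézout count in the spirit of [9]. Barvinok [2] showed that systems with few quadratic constraints obey polynomial bounds. The exponential example is related to long solution paths in parametric optimization [8, 11]. It uses iterated tent maps as in [14] and geometrically weighted penalties as in [5].

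Section 2 states the model and its optimality conditions. Section 3 proves the upper bound and gives the two constructions. Section 4 draws consequences for bimatrix games and for reformulations, and Section 5 lists the remaining questions.

We use the following notation. The vector of ones is $\mathbf 1$, the unit vectors are $e_k$, and $\|\cdot\|$ is the Euclidean norm. We put $S:=\{x\in\mathbb R^m\mid x\ge0,\ \mathbf 1^\top x=1\}$ and $H:=\{x\in\mathbb R^m\mid\mathbf 1^\top x=0\}$. The orthogonal projection onto $H$ is $\Pi$. Finally,
$$d:=2N(N-1).$$

## 2 Preliminaries

### 2.1 Robust Nash equilibria and their optimality conditions

There are $N\ge2$ players, and player $i$ chooses $x^i\in S$, where $m\ge3$. As in [13], the cost of player $i$ is
$$\tfrac12(x^i)^\top\hat A_{ii}x^i+\sum_{j\ne i}(x^i)^\top\hat A_{ij}(x^j+\delta^{ij}).$$
The matrix $\hat A_{ij}$ lies within Frobenius distance $\rho_{ij}\ge0$ of $A_{ij}$, and $\delta^{ij}\in H$ satisfies $\|\delta^{ij}\|\le\sigma_{ij}$. We always assume that $Q_i:=A_{ii}+\rho_{ii}I$ is symmetric and positive semidefinite. Maximizing over the matrices gives the worst cost
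$$\tilde f_i(x)=\tfrac12(x^i)^\top Q_ix^i+\sum_{j\ne i}\ \max_{\delta\in H,\ \|\delta\|\le\sigma_{ij}}\Big\{(x^i)^\top A_{ij}(x^j+\delta)+\rho_{ij}\|x^i\|\,\|x^j+\delta\|\Big\}.\tag{2.1}$$
This function is continuous in $x$ and convex in $x^i$.

A profile $x\in S^N$ is a *robust Nash equilibrium* if each $x^i$ minimizes $\tilde f_i$ over $S$ with the other strategies fixed. Its *support profile* is the tuple of the supports of $x^1,\dots,x^N$. It is *completely mixed* if all its entries are positive. We write $A:=(A_{ij})_{i\ne j}$. The phrase "almost every $A$" refers to Lebesgue measure, with the radii and the $Q_i$ fixed.

**Lemma 2.1.** *Suppose that $\sigma_{ij}>0$ for all $i\ne j$. Then $x\in S^N$ is a robust Nash equilibrium if and only if there are $\delta^{ij}\in H$, $\tau_{ij}>0$ and $\mu_{ij}\ge0$ such that, for all $i$ and all $j\neq i$,*
$$(y-x^i)^\top\Big(Q_ix^i+\sum_{j\ne i}\big(A_{ij}(x^j+\delta^{ij})+\rho_{ij}\tau_{ij}x^i\big)\Big)\ge0\quad(y\in S),\tag{2.2}$$
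$$\Pi\big(A_{ij}^\top x^i+\rho_{ij}\tau_{ij}^{-1}x^j\big)=\mu_{ij}\delta^{ij},\tag{2.3}$$
$$\tau_{ij}^2\|x^i\|^2=\|x^j\|^2+2(x^j)^\top\delta^{ij}+\sigma_{ij}^2,\tag{2.4}$$
$$\|\delta^{ij}\|\le\sigma_{ij},\qquad\mu_{ij}(\sigma_{ij}-\|\delta^{ij}\|)=0.\tag{2.5}$$

*Proof.* Put $R_{ij}(\delta):=(\|x^j\|^2+2(x^j)^\top\delta+\sigma_{ij}^2)^{1/2}$. On the ball in (2.1) we have $R_{ij}(\delta)\ge\|x^j+\delta\|>0$, and the first inequality is an equality on the boundary.

We claim that replacing $\|x^j+\delta\|$ by $R_{ij}(\delta)$ leaves the maximum in (2.1) unchanged. Since $m\ge3$, some nonzero $v\in H$ is orthogonal to $x^j$. Choose its sign so that $(x^i)^\top A_{ij}v\ge0$. Moving $\delta$ in the direction $v$ until it reaches the boundary preserves $R_{ij}(\delta)$ and does not decrease the linear term. This proves the claim.

After the replacement, the objective is differentiable, convex in $x^i$ and concave in $(\delta^{ij})_{j\ne i}$. By the minimax theorem, $x^i$ is optimal if and only if it is part of a saddle point. Put $\tau_{ij}:=R_{ij}(\delta^{ij})/\|x^i\|$, which is (2.4). Then (2.2) is the optimality condition in $x^i$, and (2.3) and (2.5) are the Karush-Kuhn-Tucker conditions in $\delta^{ij}$. □

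We collect the scalar unknowns in $\theta:=(\tau_{ij},\mu_{ij})_{i\ne j}\in\mathbb R^d$.

### 2.2 Systems with few nonlinear unknowns

An *$(\ell,k)$-system* consists of $\ell+k$ polynomial equations in $(z,\theta)\in\mathbb R^\ell\times\mathbb R^k$. Every equation has degree at most two in $\theta$ and at most two in $z$, and $\ell$ of the equations have degree at most one in $z$. A solution is *nonsingular* if the Jacobian is invertible there.

**Lemma 2.2.** *An $(\ell,k)$-system has at most $4^k\binom{\ell+k}{k}$ nonsingular solutions.*

*Proof.* Nonsingular solutions are isolated over $\mathbb C$. By the two-homogeneous Bézout theorem [10], their number is at most the coefficient of $a^\ell b^k$ in $(a+2b)^\ell(2a+2b)^k$. This coefficient is $2^k\sum_{r=0}^k2^r\binom\ell r\binom k{k-r}\le4^k\binom{\ell+k}k$. □

## 3 The number of robust Nash equilibria

### 3.1 An upper bound

**Theorem 3.1.** *Fix the radii and the matrices $Q_i$, and define $k$ in the following three cases, where $i\ne j$:*

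* (a) *$k:=2N(N-1)$ if all $\sigma_{ij}>0$;*
* (b) *$k:=N(N-1)$ if all $\sigma_{ij}>0$ and all $\rho_{ij}=0$;*
* (c) *$k:=N-1$ if all $\sigma_{ij}=0$.*

*Then, for almost every $A$, each support profile carries at most*
$$2^{N(N-1)}\,4^k\binom{N^2(m-1)+k}{k}$$
*robust Nash equilibria. For fixed $N$, this is $O(m^k)$, and the total number is $O(m^k2^{Nm})$.*

*Proof.* (a) Fix a support profile. For each pair $i\ne j$, choose one of the equations
$$\mu_{ij}=0\qquad\text{or}\qquad\|\delta^{ij}\|^2=\sigma_{ij}^2.\tag{3.1}$$
Let $x^i$ range over the affine hull of the corresponding face of $S$, and let $\delta^{ij}$ range over $H$. These are $\ell\le N^2(m-1)$ unknowns.

On the relative interior of the face, (2.2) implies that the vector in parentheses has equal entries on the support. These conditions, together with (2.3) multiplied by $\tau_{ij}$, give $\ell$ equations that are affine in $(x,\delta)$. Adding (2.4) and (3.1) gives an $(\ell,d)$-system. By Lemma 2.1, every equilibrium with this support profile extends to a solution, with $\tau>0$, of one of these $2^{N(N-1)}$ systems.

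Now regard $A$ as a variable too, and consider any real solution with $\tau>0$. Adding $c\mathbf 1^\top+\mathbf 1b^\top$ to $A_{ij}$ changes $A_{ij}(x^j+\delta^{ij})$ by $c$ and $A_{ij}^\top x^i$ by $b$, modulo multiples of $\mathbf 1$. Hence the derivative of the first $\ell$ equations with respect to $A$ is surjective.

The other $d$ equations do not involve $A$, and their gradients are linearly independent. Indeed, among them $\tau_{ij}$ occurs only in its own equation (2.4), with derivative $2\tau_{ij}\|x^i\|^2\ne0$. The equations (3.1) have nonzero gradients in disjoint sets of variables.

The full derivative is therefore surjective. By the parametric form of Sard's theorem, for almost every $A$ all real solutions with $\tau>0$ are nonsingular. Lemma 2.2 gives the bound, and there are fewer than $2^{Nm}$ support profiles.

(b) The $\tau_{ij}$ do not occur in (2.2) or (2.3). Delete them and (2.4), and repeat the argument.

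(c) Here $\delta^{ij}=0$, and the optimality condition is (2.2) with $\tau_{ij}=t_j/t_i$, where $t_i:=\|x^i\|/\|x^1\|$. Multiply the equations of player $i$ by $t_i$, and add $t_i^2\|x^1\|^2=\|x^i\|^2$ for $i\ge2$. The same argument applies with $\theta=(t_2,\dots,t_N)>0$. □

### 3.2 Games with exponentially many equilibria

We now show that the growth rate $2^{Nm}$ is attained. We first build a convex quadratic program whose solution oscillates exponentially often as one parameter varies. We then imitate its objective by the norm term that strategy uncertainty adds to the cost.

Let $m\ge4$ and $n:=m-3$. Let $T^n$ be the $n$-th iterate of the tent map $T(t):=1-|2t-1|$, and put
$$F(s):=\tfrac34\,T^n(4s-1)\qquad(\tfrac14\le s\le\tfrac12).$$
The set $F^{-1}([\frac18,\frac58])$ consists of $2^n$ disjoint closed intervals, which we call *laps*. The function $F$ maps each lap affinely onto $[\frac18,\frac58]$.

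**Lemma 3.2.** *There are a nonsingular matrix $L$ of order $n+1$ and vectors $b,c$ with $\|c\|=\sqrt2$ such that, for every $s\in[\frac14,\frac12]$, the minimizer $v(s)$ of $\frac12\|Lv-b-sc\|^2$ over $v\ge0$ satisfies*
$$v_k(s)<2\quad(k\le n),\qquad|v_{n+1}(s)-F(s)|<\tfrac1{16}.$$

*Proof.* Define affine functions of $(v,s)$ by
$$t_0:=4s-1,\qquad t_k:=2t_{k-1}-2v_k,\quad h_k:=2t_{k-1}-1\quad(1\le k\le n),\qquad h_{n+1}:=\tfrac34t_n.$$
Each $h_k$ depends only on $s,v_1,\dots,v_{k-1}$, so the recursion $v_k=\max\{0,h_k\}$ has a unique solution $v^*$. At this solution $t_k=T(t_{k-1})$. Hence $0\le v_k^*\le1$ and $v_{n+1}^*=F(s)$.

For $0<\varepsilon<1$, let $v$ minimize $\frac12\sum_{k=1}^{n+1}\varepsilon^k(v_k-h_k)^2$ over $v\ge0$. Dividing the $k$-th optimality condition by $\varepsilon^k$ gives
$$v_k=\max\Big\{0,\ h_k+\sum_{l>k}\varepsilon^{l-k}(v_l-h_l)\frac{\partial h_l}{\partial v_k}\Big\}.$$
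The sum is at most $C\varepsilon(1+\|v\|)$ in absolute value. Induction on $k$ yields $\|v-v^*\|\le C'\varepsilon(1+\|v\|)$, where $C$ and $C'$ depend only on $n$. Thus $v\to v^*$ uniformly in $s$ as $\varepsilon\to0$.

Fix a sufficiently small $\varepsilon$. The objective has the form $\frac12\|Lv-b-sc\|^2$, with $L$ triangular and nonsingular and $c\ne0$. Multiplying it by a positive constant gives $\|c\|=\sqrt2$. □

**Theorem 3.3.** *Let $m\ge4$. Fix any matrices $Q_i\succeq0$ and any radii $\rho_{ij}\ge0$ and $\sigma_{ij}>0$. Then there is a nonempty open set of $A$ for which the game has at least $2^{N(m-3)}$ robust Nash equilibria.*

*Proof.* **Step 1: one best response.** For $\beta>0$, introduce affine coordinates $(v,w)\in\mathbb R^{n+1}\times\mathbb R$ on the hyperplane $\mathbf 1^\top x=1$ by
$$x_k=\beta^2v_k\quad(k\le n),\qquad x_{n+1}=\beta v_{n+1},\qquad x_{n+2}=\beta^2w.$$
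Write $s(x):=v_{n+1}$ and $u(x):=(v_1,\dots,v_n,w)$. In these coordinates $S$ lies in the nonnegative orthant, and it contains any given bounded part of the orthant when $\beta$ is small. In particular, it then contains
$$D:=\{y\mid s(y)\in[\tfrac14,\tfrac12],\ u(y)\in[0,2]^{n+1}\}.$$
There is a linear map $U$ into $H$, independent of $\beta$, such that
$$y-e_m=\beta s(y)(e_{n+1}-e_m)+\beta^2Uu(y).$$

Fix $\sigma>0$. Since $\dim H=n+2$ and $\|c\|=\sqrt2$, there is a linear isometry $R:\mathbb R^{n+1}\times\mathbb R\to H$ with $R(c,0)=e_m-e_{n+1}$. For $x$ with coordinates $(v,w)$, put
$$z(x):=R(\beta^{-1}Lv,\ \sigma\beta^{-2}).$$
Every bi-affine function on the product of the two hyperplanes is given by a matrix. So we may define $B\in\mathbb R^{m\times m}$ by
$$x^\top By=z(x)^\top(y-e_m)-b^\top Lv+w\qquad(\mathbf 1^\top x=\mathbf 1^\top y=1).$$
Then $\Pi B^\top x=z(x)$, and therefore
$$\varphi(x,y):=\max_{\delta\in H,\ \|\delta\|\le\sigma}x^\top B(y+\delta)=x^\top By+\sigma\|z(x)\|.$$

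Uniformly for $y\in D$ and bounded $(v,w)$, we have
$$z(x)^\top(y-e_m)=-s(y)\,c^\top Lv+\sigma R(0,1)^\top Uu(y)+O(\beta),$$
$$\sigma\|z(x)\|=\sigma^2\beta^{-2}\sqrt{1+\beta^2\|Lv\|^2/\sigma^2}=\sigma^2\beta^{-2}+\tfrac12\|Lv\|^2+O(\beta^2).$$
Up to a term independent of $x$, it follows that
$$\varphi(x,y)=\tfrac12\|Lv-b-s(y)c\|^2+w+O(\beta).$$

The limit function has the unique minimizer $(v(s(y)),0)$ on the orthant. At any fixed positive distance from this point, it exceeds its minimum by a positive amount that is uniform in $y$. Since $\varphi(\cdot,y)$ is convex, its minimizers over $S$ converge uniformly to $(v(s(y)),0)$ as $\beta\to0$. By Lemma 3.2, for all small $\beta$ and all $y\in D$, every minimizer $x$ satisfies
$$u(x)\in[0,2)^{n+1},\qquad|s(x)-F(s(y))|<\tfrac1{16}.\tag{3.2}$$

**Step 2: the game.** Take player indices modulo $N$. Construct $B_i$ and $\varphi_i$ as in Step 1, with $\sigma=\sigma_{i,i+1}$ and one common small $\beta$. For $\Lambda>0$, consider the open set of $A$ given by
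$$\|A_{i,i+1}-\Lambda B_i\|_F<1,\qquad\|A_{ij}\|_F<1\quad(j\ne i,i+1).$$
By (2.1), $|\tilde f_i(x)/\Lambda-\varphi_i(x^i,x^{i+1})|=O(1/\Lambda)$ uniformly on this set and on $S^N$.

The pairs $(x,y)\in S\times D$ that violate (3.2) form a compact set. On it, the continuous function $\varphi_i(x,y)-\min_S\varphi_i(\cdot,y)$ is positive, and hence bounded away from zero. We may therefore fix $\Lambda$ so large that, whenever $x^{i+1}\in D$, every best response of player $i$ satisfies (3.2) with $y=x^{i+1}$.

**Step 3: one equilibrium for each tuple of laps.** Choose laps $J_1,\dots,J_N$. Let $F_i$ be the affine extension of $F|_{J_i}$, and let $\chi_i\ne0$ be its slope. Put
$$X:=\{x\in D^N\mid s(x^i)\in J_i\ \text{for all } i\}.$$
For $x\in X$ and any tuple $(\hat x^i)$ of best responses to $x$, define a profile $\bar x$ by
$$u(\bar x^i):=u(\hat x^i),\qquad s(\bar x^{i+1}):=s(x^{i+1})-\frac{s(\hat x^i)-s(x^i)}{\chi_{i+1}}.$$
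By (3.2),
$$F_{i+1}(s(\bar x^{i+1}))=s(x^i)+F(s(x^{i+1}))-s(\hat x^i)\in[\tfrac18,\tfrac58].$$
Hence $s(\bar x^{i+1})\in J_{i+1}$, and $\bar x\in X$.

The resulting correspondence on $X$ has a closed graph. Its values are nonempty and convex, because $\bar x$ depends affinely on $\hat x$. Kakutani's theorem gives a fixed point. There $\hat x=x$, so $x$ is a robust Nash equilibrium. The $2^{Nn}$ tuples of laps give disjoint sets $X$. □

By Theorem 3.1, almost all of these games have finitely many equilibria.

### 3.3 Games with many completely mixed equilibria

Next we show that the exponent $d$ in Theorem 3.1(a) is attained on a single support profile. Let $q_1,\dots,q_{m-1}$ be an orthonormal basis of $H$, and consider
$$Q_i=\sum_lp_i^lq_lq_l^\top,\qquad A_{ij}=\sum_la_{ij}^lq_lq_l^\top,\qquad x^i=\frac{\mathbf 1}m+\sum_l\xi_i^lq_l,\qquad\delta^{ij}=\sum_l\delta_{ij}^lq_l,$$
where $p_i^l\ge0$. We call each index $l$ a *mode*. The strategy $x^i$ is positive if $\sum_l(\xi_i^l)^2<m^{-2}$.

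For positive $x$ and $\theta$, conditions (2.2) and (2.3) split over the modes. With the index $l$ omitted, they read
$$\Big(p_i+\sum_{j\ne i}\rho_{ij}\tau_{ij}\Big)\xi_i+\sum_{j\ne i}a_{ij}(\xi_j+\delta_{ij})=0,\qquad a_{ij}\xi_i+\frac{\rho_{ij}}{\tau_{ij}}\xi_j=\mu_{ij}\delta_{ij}.\tag{3.3}$$
Eliminating $\delta$ gives $G(\theta)\xi=0$, where the $N\times N$ matrix $G$ has entries
$$G_{ii}=p_i+\sum_{j\ne i}\Big(\rho_{ij}\tau_{ij}+\frac{a_{ij}^2}{\mu_{ij}}\Big),\qquad G_{ij}=a_{ij}\gamma_{ij},\qquad\gamma_{ij}:=1+\frac{\rho_{ij}}{\tau_{ij}\mu_{ij}}.$$

The modes interact only through (2.4) and (2.5). With $r^l:=(\xi^l,\delta^l)$, these become the $d$ equations
$$\sum_lW(r^l;\theta)=W_0(\theta),\tag{3.4}$$
where
$$W(r;\theta):=\big(\delta_{ij}^2,\ \ 2\xi_j\delta_{ij}+\xi_j^2-\tau_{ij}^2\xi_i^2\big)_{i\ne j},\qquad W_0(\theta):=\Big(\sigma_{ij}^2,\ \ \frac{\tau_{ij}^2-1}m-\sigma_{ij}^2\Big)_{i\ne j}.$$

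Conversely, fix $\theta^0>0$ and $r=(\xi,\delta)$ with $\xi>0$. Then (3.3) at $\theta^0$ determines $(p,a)$ uniquely, and a positive rescaling of $r$ leaves $(p,a)$ unchanged. We call $r$ *admissible* if all $p_i>0$ and all $a_{ij}<0$. This is an open condition.

For admissible $r$, the matrix $G(\theta^0)$ has negative off-diagonal entries and the positive null vector $\xi$. By the Perron-Frobenius theorem, $0$ is an algebraically simple eigenvalue. With $(p,a)$ held fixed, this eigenvalue extends to a smooth real function $\lambda_r(\theta)$ near $\theta^0$.

**Lemma 3.4.** *Suppose that $\rho_{ij}>0$ for all $i\ne j$. As $r$ ranges over any nonempty open set of admissible vectors, the gradients $\nabla\lambda_r(\theta^0)$ span $\mathbb R^d$.*

*Proof.* Let $\dot\theta=(\dot\tau,\dot\mu)$ be orthogonal to all these gradients. A dot denotes the derivative in this direction. Since $\mu>0$, we may use $(\xi,a)$ as coordinates for $r$. Fix $\xi$ and vary $a$. Then the numbers
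$$g_{ij}:=-a_{ij}\gamma_{ij}\xi_j/\xi_i>0\qquad(i\ne j)$$
range over an open set.

The matrix $\operatorname{diag}(\xi)^{-1}G\operatorname{diag}(\xi)$ has off-diagonal entries $-g_{ij}$ and zero row sums. By the matrix-tree theorem, it has the left null vector $(\mathcal T_i(g))_i$. Here $\mathcal T_i(g)$ is the sum, over all spanning trees directed toward $i$, of the product of the arc weights. The first-order formula for a simple eigenvalue turns $\dot\lambda_r=0$ into
$$\sum_i\mathcal T_i(g)\sum_{j\ne i}\Big(\rho_{ij}\dot\tau_{ij}+\omega_{ij}g_{ij}-c_{ij}\dot\mu_{ij}g_{ij}^2\Big)=0,$$
where $\omega_{ij}:=-\dot\gamma_{ij}/\gamma_{ij}$ and $c_{ij}:=(\xi_i/(\mu_{ij}\gamma_{ij}\xi_j))^2>0$. This is a polynomial identity in $g$, so its three homogeneous parts vanish separately.

*Degree $N+1$.* In each monomial of $\mathcal T_ig_{ij}^2$, the only squared variable is $g_{ij}$. Hence $\dot\mu=0$. It follows that $\omega_{ij}$ is a positive multiple of $\dot\tau_{ij}$.

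*Degree $N-1$.* Different $\mathcal T_i$ have no common monomial. Hence $\sum_{j\ne i}\rho_{ij}\dot\tau_{ij}=0$ for every $i$.

*Degree $N$.* Take a directed cycle $C$, and join each vertex outside $C$ by an arc to a vertex of $C$. The corresponding monomial has coefficient $\sum_{(i,j)\in C}\omega_{ij}$. All cycle sums therefore vanish, so $\omega_{ij}=\pi_j-\pi_i$ for some $\pi\in\mathbb R^N$.

Choose $i$ with $\pi_i$ maximal. Then $\dot\tau_{ij}\le0$ for all $j$, and the relation in degree $N-1$ forces equality. Thus $\pi$ is constant, and $\dot\theta=0$. □

**Theorem 3.5.** *Let $m\ge d+1$, and fix any radii with $\rho_{ij}>0$ and $\sigma_{ij}>0$ for all $i\ne j$. Then there are matrices $Q_i\succeq0$ and a nonempty open set of $A$ for which the game has at least*
$$\Big(2\Big\lfloor\frac{m-1}d\Big\rfloor\Big)^d$$
*completely mixed robust Nash equilibria.*

*Proof.* **Step 1: a solution with $d$ modes.** We construct $\theta^0>0$ and admissible $r^1,\dots,r^d$ such that:

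* (i) equation (3.4) holds at $\theta^0$, and $\sum_k(\xi_i^k)^2<m^{-2}$ for all $i$;
* (ii) the vectors $W(r^k;\theta^0)$ are linearly independent;
* (iii) the gradients $\nabla\lambda_{r^k}(\theta^0)$ are linearly independent.

The $d$ monomials $\delta_{ij}^2$ and $\xi_j\delta_{ij}$ are linearly independent. So there are $d$ positive vectors $(\bar\xi^k,\delta^k)$ at which their evaluation matrix is nonsingular. Rescale each coordinate $\delta_{ij}$, by the same factor for all $k$, so that $\sum_k(\delta_{ij}^k)^2=\sigma_{ij}^2$. This preserves nonsingularity.

Put $\xi^k:=\varepsilon\bar\xi^k$, and define $\tau_{ij}>0$ by (2.4). Then (3.4) holds, and $\tau_{ij}^2\to1+m\sigma_{ij}^2$ as $\varepsilon\to0$. If the second entry of each pair in $W$ is divided by $2\varepsilon$, the vectors in (ii) converge to the columns of the evaluation matrix. Hence (i) and (ii) hold for small $\varepsilon$.

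At $\mu=0$, equations (3.3) give
$$a_{ij}=-\frac{\rho_{ij}\xi_j}{\tau_{ij}\xi_i}<0,\qquad p_i=\sum_{j\ne i}\rho_{ij}\Big(\frac{\xi_j(\xi_j+\delta_{ij})}{\tau_{ij}\xi_i^2}-\tau_{ij}\Big),$$
and $p_i\to+\infty$ as $\varepsilon\to0$. Fix a small $\varepsilon$, and then small $\mu_{ij}>0$. This defines $\theta^0$, and all $r^k$ are admissible.

Keep $\theta^0$ fixed. By Lemma 3.4, arbitrarily small successive perturbations of $r^1,\dots,r^d$ achieve (iii). By (ii), the equation $\sum_kt_kW(r^k;\theta^0)=W_0(\theta^0)$ then has a solution with all $t_k$ close to $1$. Replacing $r^k$ by $\sqrt{t_k}\,r^k$ restores (i) and preserves (ii) and (iii).

Let $(p^k,a^k)$, $G^k$ and $\lambda_k$ be the data, the matrix and the eigenvalue associated with $r^k$.

**Step 2: replication.** Let $K:=\lfloor(m-1)/d\rfloor$, and let $\eta>0$ be small. Label $dK$ of the modes by the pairs $(k,l)\in\{1,\dots,d\}\times\{1,\dots,K\}$. Give mode $(k,l)$ the data $(p^k+l\eta\mathbf 1,\ a^k)$, so that its matrix is $G^k(\theta)+l\eta I$. Give each remaining mode the data $(0,0)$, so that its matrix is diagonal and nonsingular.

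Choose $(l_1,\dots,l_d)\in\{1,\dots,K\}^d$. By (iii) and the inverse function theorem, there is $\theta=\theta^0+O(\eta)$ with
$$\lambda_k(\theta)=-l_k\eta\qquad(k=1,\dots,d).$$
At this $\theta$, the matrix of the selected mode $(k,l_k)$ has a one-dimensional kernel. So (3.3) has a solution $\tilde r^k$ close to $r^k$ in that mode. For $l\ne l_k$, the matrix of mode $(k,l)$ is nonsingular: one eigenvalue is $(l-l_k)\eta$, and the others stay away from zero.

By (i) and (ii), we have $\sum_kt_kW(\tilde r^k;\theta)=W_0(\theta)$ with all $t_k$ close to $1$. Put $\pm\sqrt{t_k}\,\tilde r^k$ in mode $(k,l_k)$, and put zero in every other mode. By Lemma 2.1, each choice of signs gives a completely mixed robust Nash equilibrium. The equilibrium determines the selected modes and the signs, so we obtain $(2K)^d$ different equilibria.

**Step 3: stability.** We show that these are nonsingular solutions of (3.3) and (3.4). Take a vector in the kernel of the Jacobian, and eliminate $\dot\delta$. In every mode,
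$$G\dot\xi+\dot G\xi=0.$$
In an unselected mode, $\xi=0$ and $G$ is nonsingular, so $\dot\xi=0$. In a selected mode, multiplying by a left null vector gives $\nabla\lambda_k(\theta)^\top\dot\theta=0$. By (iii), $\dot\theta=0$.

The variation of each selected mode is then a scalar multiple $\alpha_k$ of its value. Linearizing (3.4) gives $\sum_k2\alpha_kt_kW(\tilde r^k;\theta)=0$, and (ii) implies that all $\alpha_k$ vanish. Thus the Jacobian is nonsingular.

Equations (3.3) and (3.4) are the conditions of Lemma 2.1 for positive $x$ and $\theta$, written in the basis $(q_l)$. By the implicit function theorem, all $(2K)^d$ solutions persist under every sufficiently small perturbation of $A$. They remain distinct, and $x$ and $\theta$ remain positive. □

## 4 Examples and consequences

First take $N=2$ and $A_{11}=A_{22}=0$, so that the nominal game is a bimatrix game. Without uncertainty, a nondegenerate $m\times m$ game has at most
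$$\binom{2m-\lceil m/2\rceil}{m}+\binom{2m-\lfloor m/2\rfloor-1}{m}-1$$
equilibria [7, 15]. This bound has exponential growth rate $\sqrt{27/4}<2.6$. For any $\sigma_{12},\sigma_{21}>0$, Theorems 3.1 and 3.3 place the generic maximum number of robust Nash equilibria between $4^{m-3}$ and $O(m^44^m)$. Its growth rate is therefore exactly $4$.

Table 1. Numbers of equilibria of generic $m\times m$ bimatrix games

| $m$ | upper bound without uncertainty | lower bound on the maximum with strategy uncertainty |
|---|---|---|
| 7 | 239 | 256 |
| 10 | 4,003 | 16,384 |
| 15 | 341,087 | 16,777,216 |
| 20 | 40,060,019 | 17,179,869,184 |

Next we turn to reformulations. Call a problem an *exact reformulation* of a game if a continuous map sends its solution set onto the set of robust Nash equilibria. The SDCP of [13] is one, by projection onto the strategies.

**Corollary 4.1.** *For almost every game in the open set of Theorem 3.3, the solution set of every exact reformulation has at least $2^{N(m-3)}$ connected components.*

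*Proof.* The equilibrium set is finite by Theorem 3.1, so the continuous map is constant on each component. □

This applies to any linear SDCP, whatever its size. A monotone linear SDCP has a convex solution set. Hence these games cannot be described by a union of fewer than $2^{N(m-3)}$ monotone linear SDCPs.

The SDCP of [13] uses a matrix variable of order $m(m+1)$ for each ordered pair of players. Once the supports are fixed, Lemma 2.1 confines the nonlinearity to two scalar unknowns and two scalar equations for each ordered pair, with $O(m)$ other unknowns. This number of scalars is optimal in the following sense.

**Corollary 4.2.** *Fix $N$, $k\ge1$ and $C$. Suppose that the completely mixed equilibria of a game in Theorem 3.5 are images of the nonsingular solutions of at most $C$ $(\ell,k)$-systems. Then $\ell=\Omega(m^{2N(N-1)/k})$ as $m\to\infty$. In particular, $\ell=O(m)$ requires $k\ge2N(N-1)$.*

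*Proof.* Lemma 2.2 gives $C4^k\binom{\ell+k}k\ge(2\lfloor(m-1)/d\rfloor)^d$. □

## 5 Concluding remarks

For a fixed number of players and positive strategy radii, we have shown that the generic maximum number of robust Nash equilibria is $2^{Nm}$ up to a polynomial factor. When the matrix radii are also positive and the quadratic terms may be chosen, the generic maximum number of completely mixed equilibria is $\Theta(m^{2N(N-1)})$. This order is higher than either kind of uncertainty allows alone.

Two questions remain. Our lower bounds come from different games, and we have not shown that the product $m^{2N(N-1)}2^{Nm}$ is attained. Also, Theorem 3.3 needs strategy uncertainty, so it does not determine the growth rate for bimatrix games in which only the cost matrices are uncertain.
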